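# The Limit of Validity of the Arrhenius Law for the Mean First Passage Time in a Weakly Nonlinear Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean first passage time $T$ out of one of two competing periodic attractors is studied for equal gains, at the coupling for which the amplitude equations reduce exactly to the map $x\mapsto x+\tau(x-x^3)$. The map is cut off far from its wells and perturbed by Gaussian noise of variance $\epsilon$. For small $\tau$ and a suitable barrier $W(\tau)$, the law $T\sim\frac{\mathcal C}{\tau}e^{W/\epsilon}$ holds when $e^{-K_0/\tau}\le\epsilon\ll\tau$, for any $K_0<\pi^2$. The main result is a converse. There is a constant $K$ such that every choice of barrier and noise-independent prefactor is wrong, by a factor exponentially large in $1/\tau$, at some $\epsilon\in[e^{-K/\tau},\tau^2]$. Explicit maps are constructed, differing from the cubic by a polynomial term of arbitrarily high order, for which the first statement holds unchanged and the second holds for every $K>\pi^2$. For the cubic itself the best $K$ is not determined.

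## 1. Introduction

The mean first passage time (MFPT) out of a metastable state is usually described by an Arrhenius law. For noisy maps close to the identity, $x\mapsto x-\tau\,\mathcal U'(x)$, such a law was derived by Talkner et al. [2]. Priel [1] applied it to competing periodic attractors by reducing their amplitude equations to a path from the attractor to a saddle point. He obtained
$$T=\frac{\mathcal C}{\tau}\,e^{W/\epsilon},\tag{1}$$
with $W=2\tau\Delta\mathcal U$ and $\mathcal C$ constant. The derivation takes $\tau$ and the noise variance $\epsilon$ to be small, and places no lower limit on $\epsilon$. It can be refined by letting $W$ and $\mathcal C$ depend on $\tau$ more accurately. The question considered here is how far any such refinement can go.

There is reason to expect a limit. Reimann and Talkner [3] found by WKB methods that, for a fixed map, the prefactor depends on $\epsilon$. Demaeyer and Gaspard [4, 5] described the escape paths as heteroclinic orbits of an area-preserving map. They observed numerically that its separatrices split and that the splitting becomes invisible near the bifurcation, and they obtained a constant prefactor by neglecting it. The rigorous results of Berglund and Gentz [6] on a related problem for diffusions assume transversal splitting. I know of no earlier proof that (1) breaks down for the weakly nonlinear cubic map, or of a bound on the noise level at which it does.

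In this paper the breakdown is shown to occur at $\log(1/\epsilon)\asymp1/\tau$. The case treated is the one most favourable to [1], in which the reduction to one dimension is exact. For an explicit family of maps with the same cubic part, the threshold is $\epsilon=e^{-(\pi^2+o(1))/\tau}$. The precise statement is in section 3.6.

The flux identity used below is a smoothed form of the one in [1, 2]. It is combined with total positivity [7] and Siegmund duality [8]. The upper bound on the splitting is of the type proved by Fontich and Simó [9]. The passage to a complex singularity follows Lazutkin's strategy (see [10]), in which the final non-vanishing of a constant is often checked numerically. Here that step is done by hand. For the cubic it rests on a global argument in the spirit of Ushiki [11], whose theorem on entire diffeomorphisms does not cover the present map.

## 2. The Model

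For equal gains, the amplitude equations of [1] are
$$\tilde x_{n+1}=\tilde x_n+\tau\tilde x_n(1-a\tilde x_n^2-b\tilde y_n^2)+\xi_n^1,\qquad 
\tilde y_{n+1}=\tilde y_n+\tau\tilde y_n(1-a\tilde y_n^2-b\tilde x_n^2)+\xi_n^2 ,$$
with independent Gaussian noises of equal variance. When $b=3a$, the variables $\sqrt a(\tilde x\pm\tilde y)$ evolve independently. After the variance is renamed, each obeys
$$x_{n+1}=f(x_n)+\xi_n,\qquad f(x)=x+\tau F(x),\qquad \xi_n\sim N(0,\epsilon),\tag{2}$$
with $F=F_0:=x-x^3$. The line $x=0$ passes through a saddle point and is perpendicular to the valley, so it is the target line used in the simulations of [1]. Accordingly,
$$T=\mathbb E\big[\min\{n:x_n\le0\}\;\big|\;x_0=1\big].$$

Two choices of $F$ on $[-2,2]$ are considered:
$$\text{(C)}\quad F=F_0;\qquad\quad
\text{(E}_m\text{)}\quad F=F_0+\kappa\,\tau^{m-1}x^{2m-3}(1-x^2)^2,\quad \kappa=\frac{1}{2m+1}\Big(\frac{2m}{5\pi}\Big)^m .$$
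Here $m$ is a fixed, sufficiently large even integer. In the unscaled amplitude $w=\sqrt\tau\,x$, the map (E$_m$) is
$$w\mapsto(1+\tau)w-w^3+\kappa w^{2m-3}(\tau-w^2)^2 .$$

On the real line outside $[-2,2]$, $F_0$ is replaced by any fixed smooth odd continuation that is negative for $x>1$ and has slope $-2$ for $x\ge3$. The extra term in (E$_m$) is cut off smoothly on $2\le|x|\le3$. Thus $f$ is increasing for small $\tau$. Complex continuations always refer to the polynomials.

Throughout, $\tau$ and $\eta=\epsilon/\tau$ are sufficiently small, and $c,C$ denote positive constants independent of both.

To a map $g$ is associated the area-preserving map [4]
$$M(x,p)=\Big(g(x)+\frac{p}{g'(x)},\ \frac{p}{g'(x)}\Big).\tag{3}$$

## 3. Escape from the attractor

### 3.1 The invariant density

Call $g(x)=x+\tau V(x,\tau)$ a *single-well map* if:

- $V$ is smooth, is analytic near $(x^\star,0)$, and $V(x^\star,\tau)=0$;
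- $V_0=V(\cdot,0)$ has the sign of $x^\star-x$, and $\gamma=-V_0'(x^\star)>0$;
- outside a fixed interval, $g'$ equals $\lambda:=g'(x^\star)$.

**Lemma 1.** *For a single-well map, the unstable curve of $M$ at $(x^\star,0)$ is a graph $p=\Phi'(x)$, with $\Phi(x^\star)=0$. The function $\Phi''+2\tau V_0'$ and each of its derivatives are $O(\tau^2)$ on $\mathbb R$. Let $B$ be the inverse of the map that $M$ induces on $x$ along this graph. Then $\theta\circ B=\lambda\theta$ for a function $\theta$ with $\theta'\asymp1$ and bounded higher derivatives. Moreover*
$$\Phi(y)=\min_x\big[\Phi(x)+\tfrac12(y-g(x))^2\big],\tag{4}$$
*with unique minimizer $x=By$.*

*Proof.* Put $p=\tau q$. Up to $O(\tau^2)$, $M$ is an Euler step for the field $(V_0+q,\,-V_0'q)$, whose unstable curve is $q=-2V_0$. Seek $\Gamma(z)=(x(z),q(z))$ with $\Gamma(z/\lambda)=M\Gamma(z)$, $\Gamma(0)=(x^\star,0)$ and $x'(0)=1$.

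For $n\ge2$, the $n$th Taylor coefficient of $\Gamma$ is obtained by applying $\tau(\lambda^{-n}-DM)^{-1}$ to that of the nonlinear part of $\tau^{-1}(M-\mathrm{id})\Gamma$. This matrix has uniformly independent eigenvectors, and its eigenvalues are $1/((n\pm1)\gamma)+O(\tau)$, uniformly in $n$. A contraction among absolutely convergent series on a small fixed disc therefore gives $\Gamma=\Gamma_0+O(\tau)$, where $\Gamma_0$ parametrizes the curve of the flow.

Now write $\Gamma(z)=M^n\Gamma(\lambda^nz)$ with $n=O(1/\tau)$. Convergence of Euler's method extends the estimate, with all derivatives, to compact sets. Outside a compact set $M$ is affine, and in its eigen-coordinates
$$\Gamma(z)=\big(\lambda^{-n}\Gamma_1(\lambda^nz),\ \lambda^n\Gamma_2(\lambda^nz)\big).$$
Hence all derivatives of $\Gamma-\Gamma_0$ of positive order are $O(\tau)$ on $\mathbb R$. Take $\theta$ to be the inverse of $x(z)$.

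The bracket in (4) is uniformly convex as a function of $g(x)$, and by (3) it is stationary at $x=By$. Both sides of (4) then have derivative $y-g(By)$, and both vanish at $x^\star$. ∎

**Lemma 2.** *The invariant density of $x_{n+1}=g(x_n)+\xi_n$ is*
$$Q=\Big(\frac{\gamma}{\pi\eta}\Big)^{1/2}e^{-\Phi/\epsilon+\psi},\qquad |\psi(x^\star)|+\sup|\psi'|=O(\tau+\eta).$$

*Proof.* Let $\mathcal P$ be the transition operator on densities, and put $Q_\sigma=e^{\sigma\theta-\Phi/\epsilon}$ for $|\sigma|\le1$. In the integral for $\mathcal PQ_\sigma(y)$, substitute $g(x)=g(By)+\sqrt\epsilon\,v$. The phase is uniformly convex, and its higher derivatives and those of the logarithm of the amplitude are bounded. The normalized integral is therefore a smooth even function of $\sqrt\epsilon$, with bounds uniform in $y$. Laplace's method gives
$$\log\frac{\mathcal PQ_\sigma}{Q_\sigma}(y)=-\sigma(1-\lambda)\theta(y)-\tfrac12\log\big[g'^2+\Phi''-g''\,(y-g)\big]_{x=By}+O(\epsilon),$$
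and the remainder has derivative $O(\epsilon)$. By Lemma 1 the bracket is $1+O(\tau^2)$, with derivative $O(\tau^2)$. So for $\sigma=C(\tau+\eta)$, with $C$ large, the ratio $\mathcal PQ_\sigma/Q_\sigma$ is decreasing.

If a ratio $Q_1/Q_2$ is decreasing, then so is $\mathcal PQ_1/\mathcal PQ_2$, because its derivative is a covariance of $Q_1/Q_2$ with the increasing function $g/\epsilon$. By induction, $\mathcal P^nQ_\sigma/Q_\sigma$ is decreasing. The chain has a positive bounded kernel and linear inward drift, so $\mathcal P^nQ_\sigma$ converges pointwise to a multiple of $Q$. Thus $\psi'\le\sigma\theta'$. Using $-\sigma$ gives the opposite bound, and normalization determines $\psi(x^\star)$. ∎

### 3.2 The MFPT

Choose a single-well map $f_+$, with $x^\star=1$, that equals $f$ on $[\frac14,\infty)$. Denote its density and potential by $Q$ and $\Phi$. Choose also an odd map $f_-$, equal to $f$ on $[-0.99,0.99]$, whose inverse is a single-well map with $x^\star=0$. Let $Q_-$ and $\Phi_-$ belong to this inverse, and put
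$$h(x)=\int_{f_-(x)}^\infty Q_-,\qquad \Psi=\Phi_-\circ f_- .$$
Invariance of $Q_-$ gives $h(x)=\mathbb E\,h(f_-(x)+\xi)$. By Lemma 2, on compact subsets of $(0,0.99]$,
$$h=\big(1+O(\tau+\eta)\big)\frac{\sqrt{\eta/\pi}}{2F_0}\,e^{-\Psi/\epsilon}.\tag{5}$$
Equation (4) for $f_-^{-1}$ reads
$$\Psi(x)=\min_y\big[\tfrac12(y-f_-(x))^2+\Psi(y)\big].\tag{6}$$

From now on $M$ is the map (3) with $g=f$, and $B$ belongs to $f_+$. On $[\frac13,0.9]$, the graph of $p^u=\Phi'$ is the unstable curve of $(1,0)$. By (6), the graph of $p^s=-\Psi'$ is the stable curve of $(0,0)$. Put $S=\Phi+\Psi$, which equals $\tau/2+O(\tau^2)$ there.

If $y$ is the minimizer in (6), then $y<x<Bx$. Equations (4) and (6) give $S(y)\le S(x)$ and $S(Bx)\le S(x)$. So $S$ has a critical point in $(y,Bx)$. At a critical point the two curves meet, so $B^{\pm1}$ maps it to another critical point with the same value of $S$. Every critical value thus recurs at spacing $O(\tau)$.

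Let $W=W(\tau)$ be the least critical value, and put $A=S-W$. On $[\frac58,\frac34]$, the function $A$ is nonnegative and has zeros at spacing $O(\tau)$.

**Proposition 3.** *Fix an interval $I\subset[\frac58,\frac34]$. There is a weight $0\le\nu\le C$, with $\int_I\nu=1+O(\tau)$, such that*
$$T=\frac{\pi}{\sqrt2\,\tau}\,\frac{e^{W/\epsilon}}{J}\big(1+O(\sqrt\tau+\sqrt\eta)\big),\qquad J=\int_I\nu\,e^{-A/\epsilon}\,dx\ \ge\ c\sqrt\eta .$$

*Proof.* Let $T_*(x)$ be the mean time for (2) to reach $(-\infty,-\frac12]$. It is finite, and it is nondecreasing because $f$ is increasing. Put $T_1=T_*(1)$ and $u=T_1-T_*$. When the chain jumps below a level from a point whose image under $f$ is above that level, the overshoot is stochastically smaller than $|\xi|$.

*Step 1: $T_*$ is nearly constant near the attractor.* Let $\delta=0.01$ and $\mathcal E=\epsilon^{-1}e^{48\delta^2/\eta}$. Start at $y>1-\delta$ and stop on reaching $(-\infty,1-\delta]$. Let $N_1$ and $N_2$ be the mean numbers of steps spent below and above $1+\delta$.

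Before stopping, $F\le3\delta$. Hence the function $e^{-8\delta(x-1+\delta)/\eta}$ grows in mean by a factor of at least $1+8\delta^2\tau/\eta$ per step. Its mean at stopping is at most $2e^{32\delta^2\tau/\eta}$, and it exceeds $e^{-16\delta^2/\eta}$ below $1+\delta$. Therefore $N_1\le C\mathcal E$. Since $F\le-c$ above $1+\delta$, optional stopping for $x_n$ gives $c\tau N_2\le y+3\delta\tau N_1$. By monotonicity,
$$|u(y)|\le C\mathcal E(1+y)\qquad(y\ge1-\delta).$$

*Step 2: comparison with $h$.* The mean exit time from $(-\frac12,1-\delta)$ is at most $C/\epsilon$, since $x_n^2-n\epsilon$ is a submartingale there. Until the exit, $h(x_n)$ is a martingale. Also $h(-\frac12)=1-O(e^{-c/\eta})$ and $h(1-\delta)\le e^{-c/\eta}h(\frac34)$. Optional stopping and Step 1 give
$$u(x)=T_1h(x)\big(1+O(e^{-c/\eta})\big)+O(\mathcal E)\qquad(x\le\tfrac34).\tag{7}$$

*Step 3: the flux.* Let $\chi$ increase smoothly from $0$ to $1$, with $\chi'$ supported inside $I$ and positive on its closed middle third. Let $(X_0,X_1)$ be a stationary step of the chain with map $f_+$. On the support of $\chi$, $T_*$ decreases in mean by one per step. By stationarity,
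$$\mathbb E\chi(X_0)=\mathbb E\big[(\chi(X_0)-\chi(X_1))\,u(X_1)\big]=\int Q(y)k(y)u(y)\,dy,$$
where $k(y)=\mathbb E[\chi(X_0)\mid X_1=y]-\chi(y)$. The left side is $1-O(e^{-c/\eta})$.

By Lemma 2, the conditional law of $X_0-By$ has Gaussian tails on the scale $\sqrt\epsilon$, and its first two moments are $O(\epsilon)$. Hence $k=O(e^{-c/\epsilon})$ outside $I$, while on $I$
$$k=\tau F_0\nu+O(\epsilon),\qquad \nu:=\frac{\chi\circ B-\chi}{\tau F_0}=\chi'+O(\tau).$$
On $I$ one has $\Phi/\epsilon\ge0.09/\eta$, so the term $O(\mathcal E)$ in (7) contributes $O(e^{-c/\eta})$. Inserting (5), (7) and Lemma 2 gives
$$1+O(e^{-c/\eta})=\frac{\tau T_1}{\sqrt2\,\pi}\,e^{-W/\epsilon}\big[(1+O(\tau+\eta))J+O(\eta)\big].$$
The function $A$ has a zero near the midpoint of $I$, and $A''=O(\tau)$. Hence $J\ge c\sqrt\eta$, and the bracket is $J(1+O(\tau+\sqrt\eta))$.

*Step 4: stopping at the saddle.* Let $X$ be the first nonpositive position of the chain started at $1$. Then $T=\mathbb E\,u(X)$. Since $h(0)=\frac12$, $|h'|\le C\eta^{-1/2}$ and $\mathbb E|X|\le\sqrt\epsilon$, equation (7) gives $T=T_1\big(\frac12+O(\sqrt\tau+e^{-c/\eta})\big)$. ∎

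It remains to bound $A$ from above and below.

### 3.3 An upper bound on the splitting

Introduce coordinates $(t,r)$ by
$$x=(1+e^{2t})^{-1/2},\qquad p=-\tau F_0(x)(2+r).$$
The separatrix of the limiting flow is $r=0$, and $t$ is its time variable.

Apply the argument of Lemma 1 with complex $z$, to $M$ at $(1,0)$ and to $M^{-1}$ at $(0,0)$. It shows that the two curves are holomorphic graphs $r^u(t)$ and $r^s(t)$, of size $O(\tau)$. For $r^u$ this holds on compact subsets of $\{|\operatorname{Im}t|<\frac\pi2\}\cup\{\operatorname{Re}t<0\}$. For $r^s$ it holds on compact subsets of the negative of this set. Put $d=r^u-r^s$. Then
$$dA/dt=\tau F_0^2\,d .\tag{8}$$

Let $G$ be the map that $M$ induces along the unstable graph, so that $G(t)=t+\tau+O(\tau^2)$. Write $M(t,r)=(\bar t,\bar r)$. The quantity $\bar r-r^s(\bar t)$ vanishes at $r=r^s(t)$ and equals $d(Gt)$ at $r=r^u(t)$. Averaging its $r$-derivative between these two values gives
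$$d\circ G=\mu\,d,\tag{9}$$
where $\mu$ is holomorphic and equals $1+O(\tau)$ on compact subsets of the strip.

**Lemma 4.** *As $\tau\to0$, locally uniformly in $|\operatorname{Im}t|<\pi/2$,*
$$|d(t)|\le\exp\big[-(\pi^2-2\pi|\operatorname{Im}t|-o(1))/\tau\big].$$

*Proof.* Assume $d\not\equiv0$. By section 3.2 and (9), $d$ has a zero in every real interval $[t,Gt)$. Since $\mu>0$, it has at least two, counted with multiplicity.

Let $\mathcal G$ be the Green function of a fixed rectangle inside the strip. There $|d|\le1$, so the Poisson–Jensen formula, summed over the real zeros $t_j$, gives
$$\tau\log|d(t)|\le-\tau\sum_j\mathcal G(t,t_j)\le-2\int_{\mathbb R}\mathcal G(t,v)\,dv+o(1).$$
As the rectangle exhausts the strip, the integral increases to $\pi(\frac\pi2-|\operatorname{Im}t|)$. ∎

### 3.4 Continuation towards the singularity

Put $t=i\pi/2+\tau\zeta$, so that $w^2=\tau/(1-e^{2\tau\zeta})$. In case (C), let $R$ be a large constant. In case (E$_m$), let $R=m/(5\pi)$. Define
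$$\Omega=\big\{\zeta:\ |\operatorname{Im}\zeta|>1.1R+\tfrac15\operatorname{Re}\zeta,\quad |\operatorname{Im}\tau\zeta|+\operatorname{Re}\tau\zeta<2,\quad \operatorname{Re}\tau\zeta>-\tfrac12\big\}.$$
On $\pm\Omega$ one has $1.05R<|\zeta|<3/\tau$ and $w^2=-1/(2\zeta)+O(\tau)$. Hence
$$\beta:=\tau F_0'=\frac{3}{2\zeta}+O(\tau).$$

For $|r|\le1$, the image $(\bar x,\bar p)=M(x,p)$ in case (C) satisfies
$$\bar x=x-\tau F_0(x)\big(1+r+O(|\zeta|^{-1})\big),\qquad \frac{F_0(\bar x)}{F_0(x)}=1-\beta(1+r)+O(|\zeta|^{-2}).$$
Using $e^{2\tau\zeta}=1-x^{-2}$ and $\bar p=p/(1+\beta)$, one obtains
$$\bar\zeta=\zeta+1+r+O(|\zeta|^{-1}),\qquad \bar r=r+(2+r)\beta r+O(|\zeta|^{-2}).\tag{10}$$

In case (E$_m$), the extra term changes $f(x)/x$ and $f'$ by at most $\big(2R\max(|w^2|,|w^2-\tau|)\big)^m$. This is at most $(1.02R/|\zeta|)^m$ when $|\tau\zeta|$ is below a small constant, and it is $O_m(\tau^m)$ otherwise. In both cases it is less than $|\zeta|^{-2}$, so (10) holds again. *The constants in this subsection are independent of $m$, once $\tau$ is small in terms of $m$.*

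**Lemma 5.** *The graphs $r^u$ and $r^s$ continue holomorphically to $\Omega$ and $-\Omega$ respectively. They remain invariant and are bounded by $C/|\zeta|$.*

*Proof.* With $\vartheta=\arg\zeta$, put
$$\Lambda(\zeta)=C_1|\zeta|^{-1}\exp\big(130\cos\vartheta+C_0\tau\operatorname{Re}\zeta\big).$$
If $|r|\le\Lambda(\zeta)$, then (10) gives
$$\frac{\Lambda(\bar\zeta)}{\Lambda(\zeta)}=1+\frac{130\sin^2\vartheta-\cos\vartheta}{|\zeta|}+C_0\tau+O_1(|\zeta|^{-2}),$$
$$|\bar r|\le\Lambda(\zeta)\Big(1+\frac{3\cos\vartheta}{|\zeta|}+C\tau+O_1(|\zeta|^{-2})\Big)+\frac{C}{|\zeta|^2},$$
where only the $O_1$ terms depend on $C_0$ and $C_1$. On $\Omega$ one has $130\sin^2\vartheta-4\cos\vartheta\ge1$. Choosing $C_0$, then $C_1$, then $R$ large yields $|\bar r|\le\Lambda(\bar\zeta)$. By section 3.3, $C_1$ can also be chosen so that $|r^u|\le\Lambda$ where $\operatorname{Re}\tau\zeta<-\frac15$.

Now extend $r^u$ to the right in steps of $\frac12$. If $\zeta'\in\Omega$ and $\operatorname{Re}\tau\zeta'>-\frac14$, the disc $|\zeta-\zeta'+1|\le\frac1{10}$ lies in $\Omega$. By Rouché's theorem, exactly one point of the graph over this disc has $\bar\zeta=\zeta'$. Define $r^u(\zeta')$ to be its $\bar r$. This is holomorphic and obeys the bound. By the identity theorem, it agrees with the function already defined.

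For $r^s$, note that $M^{-1}$ has the form (10) in the variable $-\zeta$, with $-\beta$ in place of $\beta$. ∎

Both graphs are defined on the convex set
$$\Delta=\{|\operatorname{Re}\zeta|\le\tfrac1{10}|\operatorname{Im}\zeta|,\quad 1.2R\le-\operatorname{Im}\zeta\le1.7/\tau\}.$$
By (10) and Cauchy's estimate, (9) holds there with $\mu=1+O(1/|\zeta|)$.

Next, $G$ is straightened. Let $z$ be the parameter of Lemma 1, and put $s=\log z/\log(1/\lambda)+\text{const}$. Then $s\circ G=s+1$, and $ds/d\zeta=1+O(\tau)$ where $\operatorname{Re}\tau\zeta<-\frac15$. Extend $s$ by this functional equation.

A backward orbit from $\zeta\in\Delta$ has $|\zeta_{-n}|\ge c(|\zeta|+n)$. Until $\operatorname{Re}\tau\zeta_{-n}<-\frac14$, it stays at distance at least $c|\zeta_{-n}|$ from $\partial\Omega$. So $G'=1+O(|\zeta_{-n}|^{-2})$ along the orbit, and $ds/d\zeta=1+O(1/|\zeta|)$ on $\Delta$. Put $Y=5R/4$ and normalize by $s(-iY)=-iY$. Then $s$ is univalent on $\Delta$, and
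$$s=\zeta+O\big(1+\log(|\zeta|/R)\big).\tag{11}$$

Regard $d$ and $\mu$ as functions of $s=\sigma-iy$. For $0<\sigma<1$, let
$$L(s)=\int_{-iY}^{-1.6i/\tau}\frac{\log\mu(v)\,dv}{1-e^{2\pi i(v-s)}} .$$
By the Plemelj formula, the boundary values satisfy $L(s+1)-L(s)=\log\mu(s)$. The kernel is bounded away from its poles and decays exponentially below $s$. Shifting the contour slightly near a pole gives $|L|\le C+C\log(y/Y)$ for $Y+1\le y\le1.6/\tau-1$.

It follows that $de^{-L}$ is holomorphic and periodic:
$$de^{-L}=\sum_{j\in\mathbb Z}\Theta_je^{-2\pi ij(s+iY)},\qquad |\Theta_j|\,e^{-2\pi j(y-Y)}\le C\Big(\frac yY\Big)^C\max_{0\le\sigma\le1}|d(\sigma-iy)|.\tag{12}$$
Taking $y=Y+1$ gives $|\Theta_j|\le Ce^{2\pi j}$. The segment $y=\pi/(2\tau)$ corresponds to $t=o(1)$, by (11). So Lemma 4 shows that the terms with $j\le0$ disappear as $\tau\to0$.

From any sequence $\tau\to0$, extract a subsequence along which $r^u$, $r^s$, $s$ and all the $\Theta_j$ converge. Let $k\in\{1,2,\dots,\infty\}$ be the first index with $\lim\Theta_k\ne0$, and call it the *order* of the subsequence. There are two consequences. First, in the limit,
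$$|d(\sigma-iy)|\le C(y/Y)^Ce^{-2\pi k(y-Y)}\qquad(0\le\sigma\le1,\ y\ge Y+2).\tag{13}$$
Second, if $k<\infty$, then (12) provides points $t_1\to0$ along the subsequence with
$$|d(t_1)|\ge e^{-(k\pi^2+o(1))/\tau}.\tag{14}$$

### 3.5 Lower bounds on the splitting

At $\tau=0$, with position and momentum both multiplied by $\sqrt\tau$, the map of case (C) becomes
$$M_0(w,p)=\Big(w-w^3+\frac{p}{1-3w^2},\ \frac{p}{1-3w^2}\Big).$$

**Lemma 6.** *In case (C), every subsequence as above has finite order.*

*Proof.* Suppose $k=\infty$. Then the limits of $r^u$ and $r^s$ agree on the lower component of their common domain. Both are real for real $\zeta$, because the curves are real and the stable curve is odd. So they also agree on the upper component. Together they define a holomorphic function near $\zeta=\infty$, vanishing there. Since $w^2=-1/(2\zeta)$, the map $M_0$ then has an invariant graph
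$$p=P(w)=2w^3+O(w^5),$$
with $P$ holomorphic at $0$. It will be shown that this is impossible.

The map induced on the graph is $w\mapsto w+w^3+\cdots$. The inverse of a repelling Fatou coordinate [12, §10] is a non-constant holomorphic function $w(s)\ne0$ on a left half-plane. It tends to $0$ along backward orbits, and $\Gamma=(w,P(w))$ satisfies $\Gamma(s+1)=M_0\Gamma(s)$. This relation extends $\Gamma$ meromorphically to $\mathbb C$. With a bar denoting the image, the relation reads
$$\bar w-\bar p=w-w^3,\qquad p=(1-3w^2)\,\bar p.\tag{15}$$
So if $\Gamma(s+1)$ is finite and has $p=0$, the same is true of $\Gamma(s)$. This fails far to the left, and therefore *$\Gamma$ never takes the value $(0,0)$.*

Let $\mathcal S$ be the complete analytic configuration of $P$, that is, all its continuations, including poles and algebraic branch points [13]. It is a connected Riemann surface carrying meromorphic functions $w,p$, with a point $o$ representing the initial germ. Consider a pair of meromorphic functions on a connected Riemann surface, with the first non-constant. If the pair satisfies $p=P(w)$ on an open set, it factors holomorphically through $\mathcal S$.

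Apply this to $\Gamma$ and to $M_0(w,p)$. It gives holomorphic maps
$$\varphi:\mathbb C\to\mathcal S\setminus\{o\},\qquad \mathcal M:\mathcal S\to\mathcal S,\qquad \varphi(s+1)=\mathcal M\varphi(s).$$
The point $o$ is a triple fixed point of $\mathcal M$, and $\varphi$ is non-constant. By uniformization, $\mathcal S\setminus\{o\}$ is $\mathbb C$ or $\mathbb C^*$. So $\mathcal S$ is the sphere or the plane.

*The sphere.* Here $\mathcal M$ is rational. The set $\varphi(\mathbb C)$ is forward invariant, and its complement is finite by Picard's theorem. So $o$ has a finite backward orbit. For degree at least $2$, such a fixed point is superattracting [12, §4], whereas $o$ has multiplier $1$. Degree $1$ does not allow a triple fixed point.

*The plane.* Take a coordinate $z$ with $o=0$. By Picard's theorem, $\varphi(\mathbb C)=\mathbb C^*$. So $\mathcal M(z)=ze^{H(z)}$, with $H$ entire and non-constant, and $H(0)=0$. Again by Picard's theorem, $H$ takes a nonzero value in $2\pi i\mathbb Z$. This gives a fixed point $z_0\ne0$.

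If $w(z_0)$ were finite, (15) would force $w=p=0$ there, and $\Gamma$ omits this value. So $w$ has a pole at $z_0$, of order $l\ge1$. Let $n$ be the order of vanishing of $p$ at $z_0$, and $D$ the local degree of $\mathcal M$. The second equation in (15) gives $(D-1)n=2l$, so $n>0$. The first then gives $D=3$, so $n=l$. Thus $wp$ is finite and nonzero at the fixed point $z_0$. But (15) gives $\bar w\bar p/(wp)\to\frac13$ there, a contradiction. ∎

**Lemma 7.** *In case (E$_m$), with $m$ large and even, every subsequence as above has order $1$.*

*Proof.* Pass to a further subsequence along which the objects of case (C) also converge, and mark their limits by a subscript $0$. All computations are at $\tau=0$. Let $\zeta_*$ be the point with $s=-2iY$. By (11),
$$\zeta_*=-\frac{im}{2\pi}+O(1).$$

Apply (13) to the cubic, with its own fixed $R$ and with $k\ge1$. Together with (11) and $O(\log m)$ uses of (9), it gives $|d_0(\zeta_*)|\le m^Ce^{-m}$. If the order in case (E$_m$) were at least $2$, then (13) would also give $|d(\zeta_*)|\le Ce^{-4\pi Y}=Ce^{-m}$. Since $2/5>1/e$, it suffices to show that
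$$|d(\zeta_*)-d_0(\zeta_*)|\ge c\,(2/5)^m.\tag{16}$$

The extra term changes $f'$ by $E(\zeta)=(R/\zeta)^m$, and it changes $f(w)/w$ by $E/(2m+1)$. Recall that $|\zeta|\ge cm$ and
$$2+\bar r=\frac{(2+r)\,w^3}{f'(w)\,\bar w^3}.$$
So $\bar r$ changes by $-2E(1+O(1/m))$, and $\bar\zeta$ changes by $O(|\zeta E|/m)$.

Starting from $\zeta_0=\zeta_*$, let $\zeta_n$ follow the unstable graph of (E$_m$) for $n<0$, and its stable graph for $n>0$. Then $\zeta_n=\zeta_*+n+O(|n|/m)$. Along each half-orbit, the corresponding graph of the cubic has derivative $O(|\zeta_n|^{-2})$. Subtract the two invariance equations, as in (9). For $\rho=r^u-r_0^u$ when $n<0$, and for $\rho=r^s-r_0^s$ when $n\ge0$, this gives
$$\rho(\zeta_{n+1})=\Big(1+\frac3{\zeta_n}+O(|\zeta_n|^{-2})\Big)\rho(\zeta_n)-2E(\zeta_n)\big(1+O(1/m)\big).$$
The first factor equals $(\zeta_{n+1}/\zeta_n)^3\big(1+O(|\zeta_n|^{-2})\big)$, and $\rho$ is bounded. Solving from $n=-\infty$ and from $n=+\infty$ therefore gives
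$$d(\zeta_*)-d_0(\zeta_*)=-2E(\zeta_*)\sum_{n\in\mathbb Z}\Big(\frac{\zeta_*}{\zeta_n}\Big)^{m+3}\big(1+O(1/m)\big).$$

Because $m/\zeta_*=2\pi i+O(1/m)$, the terms add in phase. Indeed, for $|n|\le m^{0.6}$,
$$\Big(\frac{\zeta_*}{\zeta_n}\Big)^{m+3}=\exp\Big(-2\pi in-\frac{2\pi^2n^2}{m}+o(1)\Big)\qquad(m\to\infty).$$
The remaining terms sum to $o(1)$, since $|\zeta_n|^2\ge|\zeta_*|^2+n^2/2$ for them. So the sum is $(1+o(1))\sqrt{m/2\pi}$. Finally $|E(\zeta_*)|\asymp(2/5)^m$, which proves (16). ∎

Every sequence $\tau\to0$ has a subsequence to which (14) applies. Consequently there is a constant $K_1>\pi^2$ such that, for all small $\tau$,
$$|d(t_1)|\ge e^{-K_1/\tau}\quad\text{at some point } t_1=o(1).\tag{17}$$
In case (E$_m$), any $K_1>\pi^2$ may be taken.

### 3.6 The main result

Define $\mathcal C(\tau,\epsilon)$ by equation (1), using the exact MFPT and the barrier $W(\tau)=\tau/2+O(\tau^2)$ of section 3.2.

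**Theorem.** *Let $f$ be the map (C), or the map (E$_m$) with $m$ a sufficiently large even integer, cut off as in section 2.*

*(a) Fix $K_0<\pi^2$. For small $\tau$ and $\epsilon/\tau$, with $\epsilon\ge e^{-K_0/\tau}$,*
$$\mathcal C=\frac{\pi}{\sqrt2}+O\big(\sqrt\tau+\sqrt{\epsilon/\tau}\big).$$

*(b) There are constants $K$ and $\alpha>0$ such that, for all small $\tau$ and all $\epsilon\le e^{-K/\tau}$,*
$$\mathcal C\ge\Big(\frac{e^{-K/\tau}}{\epsilon}\Big)^{\alpha}.$$
*In case (E$_m$), every $K>\pi^2$ is admissible, with $\alpha$ and the range of $\tau$ depending on $K$.*

*(c) For every $K'>K$ there is $c>0$ such that, for all small $\tau$,*
$$\inf_{\mathcal C'>0,\ W'\in\mathbb R}\ \ \sup_{e^{-K'/\tau}\le\epsilon\le\tau^2}\ \Big|\log T-\log\Big(\frac{\mathcal C'}{\tau}e^{W'/\epsilon}\Big)\Big|\ \ge\ \frac c\tau .$$

*Proof.* (a) The function $A$ has zeros in $I$. By (8) and Lemma 4, $A/\epsilon\le e^{-c/\tau}$ there. So $J=1+O(\tau)$ in Proposition 3.

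(b) Fix $0<\varrho\le\frac1{10}$, and let $\mathbb D_a$ be the disc of radius $a$ about the point $t_1$ of (17). By Lemma 4, $|d|\le e^{-(\pi^2-30\varrho)/\tau}$ on $\mathbb D_{4\varrho}$. Put $D=K_1-\pi^2+30\varrho$.

By Jensen's formula, $d$ has at most $D/(\tau\log2)$ zeros in $\mathbb D_{2\varrho}$. Let $Z$ be the set of zeros in $\mathbb D_\varrho$. By (9), each of them lies on a $G$-orbit of at least $\varrho/(2\tau)$ zeros in $\mathbb D_{2\varrho}$, all of the same multiplicity. So $Z$ is covered by at most $l=3D/\varrho$ orbits, counted with multiplicity.

Factor $d$ on $\mathbb D_\varrho$ into a Blaschke product and a function without zeros, and let $t\in\mathbb D_{\varrho/2}$. By Harnack's inequality, the second factor has modulus at least $e^{-(\pi^2+3D)/\tau}$. Each Blaschke factor has modulus at least $|t-t_j|/(2\varrho)$.

Along one orbit, real parts are spaced by at least $\tau/2$. After the point nearest to $t$ is removed, the $n$th nearest remaining point is at distance at least $n\tau/4$. The remaining points of the orbit therefore contribute at least
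$$\inf_N\,N!\Big(\frac{\tau}{8\varrho}\Big)^N\ge e^{-8\varrho/\tau}.$$
Multiplying over the orbits gives
$$|d(t)|\ge e^{-(\pi^2+27D)/\tau}\,\min\big(1,\operatorname{dist}(t,Z)\big)^{l}.$$

Let $I$ be the image of $-\varrho/4\le t\le\varrho/4$. For $0<\delta\le1$, remove the points within $\delta$ of $Z$. The removed set has length at most $C\delta/\tau$, and at most $C/\tau$ intervals remain. On each of them $A$ is nonnegative and monotone, and (8) bounds its derivative from below. Hence
$$J\le\frac{C}{\tau^2}\Big(\delta+\epsilon\,e^{(\pi^2+27D)/\tau}\,\delta^{-l}\Big).$$
Choose $\delta$ so that the two terms are equal. Proposition 3 then gives (b), with $\alpha=1/(l+1)$ and $K=\pi^2+28D$. In case (E$_m$), $D$ can be made arbitrarily small.

(c) Suppose $\log\mathcal C$ is within $H$ of an affine function of $1/\epsilon$ at the three points
$$\epsilon_1=\tau^2,\qquad \epsilon_2=e^{-(K+K')/(2\tau)},\qquad \epsilon_3=e^{-K'/\tau}.$$
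By (a), $\log\mathcal C(\epsilon_1)=O(1)$. Since $J\ge c\sqrt\eta$, one has $\log\mathcal C(\epsilon_3)\le C/\tau$. Now $1/\epsilon_2$ is a convex combination of $1/\epsilon_1$ and $1/\epsilon_3$, with weight at most $e^{-(K'-K)/(2\tau)}$ on the latter. Therefore $\log\mathcal C(\epsilon_2)\le2H+O(1)$. But (b) gives $\log\mathcal C(\epsilon_2)\ge\alpha(K'-K)/(2\tau)$, so $H\ge c/\tau$. ∎

## 4. Discussion

In continuous time, the optimal escape path can be shifted in time at no cost, and the constant prefactor in (1) reflects this freedom. For a map, a shift by a fraction of a step costs the action $A$. This cost is smaller than every power of $\tau$, so no expansion in $\tau$ detects it. Once $\epsilon$ falls below it, most of the shifted paths stop contributing. In particular, for each fixed small $\tau$, the prefactor diverges at least as a power of $1/\epsilon$. The noise levels involved are far below those simulated in [1].

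Equation (2) in case (C) is also the Euler scheme with step $\tau$ for the diffusion $dx=(x-x^3)\,dt+\sqrt\eta\,dB_t$. The theorem therefore limits the range of temperatures over which this scheme obeys any Arrhenius law with a constant prefactor.

Two questions remain open. For the cubic, the threshold has only been placed between $e^{-K/\tau}$ and $e^{-(\pi^2-o(1))/\tau}$. It would be $e^{-(\pi^2+o(1))/\tau}$ if the order in Lemma 6 were $1$, which I expect but have not proved. Unequal gains and couplings $b\ne3a$, for which the modes do not separate, have not been treated.
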